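# Limits of upgrade-only algorithms for the maximum shortest path interdiction problem under weighted $l_1$ norm

Claude

*Autonomous unpublished manuscript*

**Abstract** On a rooted tree, the primal dual algorithm of Zhang, Guan and Pardalos for shortest path interdiction never takes an upgrade back. Hence one nondecreasing family of upgrade schemes, called a schedule, is optimal for all budgets at once. We study how much of this property survives on directed graphs. For every $\varepsilon>0$ we construct a planar digraph with unit upgrade costs on which every schedule, for some budget, reaches at most $\sqrt3/2+\varepsilon$ times the optimal length. We also show that planar digraphs have the same worst-case ratio as arbitrary nondecreasing concave piecewise linear objectives. Conversely, we give a schedule that attains $0.82$ times the optimal increase in length on every digraph and for every budget, whereas the minimum cost cut rule can fall arbitrarily close to $3/4$. The best ratio therefore lies between $0.82$ and $\sqrt3/2\approx0.866$. Its exact value remains open.

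**Keywords** Network interdiction problem · Upgrading edges · Shortest path · Weighted $l_1$ norm · Incremental maximization · Planar digraph

## 1 Introduction

Shortest path interdiction problems ask how a limited budget can best delay travel through a network. When edges can be lengthened continuously at linear cost, Fulkerson and Harding [7] solved the problem for a given budget by parametric minimum cost flow. Hambrusch and Tu [8] studied the related reduction of longest paths. Zhang, Guan and Pardalos [12] considered rooted trees and gave an $O(n^2)$ primal dual algorithm under weighted $l_1$ norm. They proposed series parallel graphs and general graphs as the next cases.

The problem on a digraph can be defined as follows. Let $D=(V,E)$ have a root $s$ and a nonempty set $Y$ of targets reachable from $s$. Each edge $e$ has a length $w(e)\ge0$, an upgrade bound $d(e)\ge0$ and a cost $c(e)>0$. All data are rational, and parallel edges are allowed. For an upgrade scheme $r$, let $R(r)$ be the distance from $s$ to $Y$ under $w+r$, and let $f(r)=R(r)-R(0)$ be the gain. For a budget $M$, the model is

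$$
(\mathbf{MSPI}_1)\qquad g(M)=\max\{f(r)\ :\ c\cdot r\le M,\ 0\le r\le d\}.
$$

Algorithm 5 of [12] repeatedly upgrades a minimum cost cut of the current shortest paths. It never decreases an upgrade, and it uses $M$ only to decide when to stop. Thus, on a tree, an interdictor can spend money as it arrives and be optimal at every moment. This matters when the final budget is unknown and spent resources cannot be recovered.

We ask how far any algorithm with this property can go beyond trees. A **schedule** is a family $(r_M)_{M\ge0}$ satisfying the last two constraints of the following incremental problem.

$$
(\mathbf{IMSPI}_1)\qquad
\begin{aligned}
\max\ \ &\alpha\\
s.t.\ \ &f(r_M)\ge\alpha\, g(M), && M\ge0,\\
&c\cdot r_M\le M, && M\ge 0,\\
&0\le r_M\le r_{M'}\le d, && 0\le M\le M'.
\end{aligned}
$$

The largest $\alpha$ satisfying the first constraint is the **ratio** of the schedule.

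Incremental maximization has mainly been studied for indivisible elements, where the reciprocal ratio is used. Bernstein et al. [1] obtained $2.618$ for monotone accountable set functions. Disser et al. [6] placed the randomized ratio for this class between $1.447$ and $1.772$, and knapsack budgets were treated in [5]. For monotone submodular functions, Bienkowski et al. [2] recently improved on the greedy algorithm and placed the deterministic ratio between $1.25$ and $1.373$. These hard instances are not shortest path networks with divisible upgrades. Luo et al. [10] analyzed the cost of the minimum cut rule for project crashing. For $(\mathbf{IMSPI}_1)$, the usual greedy argument gives the ratio $1-1/e\approx0.632$. We know of no better guarantee, and of no earlier bound that applies to all schedules.

In this paper, we show that no ratio above $\sqrt3/2$ can be guaranteed on planar digraphs, even under unit $l_1$ norm and with unlimited computation. We prove that these digraphs are as hard as arbitrary nondecreasing concave piecewise linear objectives. We then attain the ratio $0.82$ for all such objectives. In the reciprocal convention, the best ratio lies between $1.154$ and $1.220$. Table 1 compares these results with the previous ones.

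**Table 1** Ratios for the problem $(\mathbf{IMSPI}_1)$

| Graph | Schedules | Worst-case ratio | Reference |
|---|---|---|---|
| Rooted tree | Minimum cost cut rule | $1$ | [12] |
| Digraph | Minimum cost cut rule | $\ge 1-1/e$ | Folklore |
| Tree plus one edge | Minimum cost cut rule | $\le3/4$ | Example 1 |
| Tree plus one edge | All | $\le8/9$ | Example 1 |
| Planar digraph, $c=1$ | All | $\le\sqrt3/2$ | Theorem 8 |
| Digraph | Algorithm 1 | $\ge0.82$ | Theorem 10 |

Several ideas come from earlier work. Replacing an instance by its optimal solutions on disjoint supports follows the separability reduction in [6]. Our task is to realize such an instance by shortest paths. For this we use the dual graph of several families of parallel lines, as in de Bruijn's multigrids [4], and a Cauchy–Crofton averaging argument. The weights in Algorithm 1 are the mean of a randomly shifted geometric sequence, a device familiar from [3, 9]. Here the sequence consists of Lagrange multipliers.

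The paper is organized as follows. In Sect. 2, we introduce profiles and give a small example. In Sect. 3, we construct the planar digraphs and prove the bound $\sqrt3/2$. In Sect. 4, we present the schedule with ratio $0.82$. In Sect. 5, we conclude and list open problems.

## 2 Concave instances and profiles

In this section, we first place the problem in a more general class. Then we show how optimal schemes for different budgets can be combined. Finally, we give an example.

### 2.1 Some definitions

**Definition 1** A **concave instance** $I=(f,c,d)$ consists of rational vectors $c>0$, $d\ge0$ and a nondecreasing function $f$ on $[0,d]$ that is the minimum of finitely many rational affine functions, with $f(0)=0<f(d)$. Define $g$, schedules and ratios as in Sect. 1. Let $\alpha(I)$ be the supremum of the ratios of all schedules, and let $\alpha^*=\inf_I\alpha(I)$.

The distance $R(r)$ is a minimum over paths. Hence every digraph whose distance can be increased gives a concave instance.

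Randomization cannot improve $\alpha(I)$. The expectation of a random schedule is again a schedule, and by concavity its gain is at least the expected gain.

**Definition 2** A **profile** is a list of rational pairs $(B_j,g_j)$, $j=1,\dots,h$, with
$$0=B_0<B_1<\dots<B_h,\qquad 0=g_0<g_1<\dots<g_h.$$
Write $\Delta B_k=B_k-B_{k-1}$ and $\Delta g_k=g_k-g_{k-1}$. For $x\in\mathbb R_+^h$, put $X_k=\sum_{j\ge k}x_j$ and
$$
\Phi(x)=\sum_{k=1}^h\Delta g_k\min\{1,X_k\}. \tag{1}
$$

For a concave instance, $g$ is concave, nondecreasing, piecewise linear and eventually constant. Its breakpoints $(B_j,g(B_j))$ with $B_j>0$ form the **profile of the instance**.

### 2.2 Combining optimal schemes

We regard $x_j$ as the amount bought of a scheme with cost $B_j$ and gain $g_j$. The next two lemmas describe the gain of such a purchase.

**Lemma 3** *For $x\in\mathbb R_+^h$,*
$$
\Phi(x)=\min_{0\le i\le h}\Big\{g_i+\sum_{j>i}(g_j-g_i)x_j\Big\}. \tag{2}
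$$

*Proof* The $i$th expression equals $\sum_{k\le i}\Delta g_k+\sum_{k>i}\Delta g_kX_k$, which is at least $\Phi(x)$. As $X_k$ is nonincreasing in $k$, equality holds when $i$ is the number of indices $k$ with $X_k\ge1$. □

**Lemma 4** *In a concave instance, let $r^j\in[0,d]$ satisfy $c\cdot r^j\le B_j$ and $f(r^j)\ge g_j$ for $j=1,\dots,h$. For $x\in\mathbb R_+^h$, define componentwise*
$$
r[x]=\min\Big\{d,\ \sum_jx_jr^j\Big\}.
$$
*Then $r[x]$ is nondecreasing in $x$, $c\cdot r[x]\le\sum_jB_jx_j$, and $f(r[x])\ge\Phi(x)$.*

*Proof* The first two statements are immediate. Put $X_{h+1}=0$ and $\mu_j=\min\{1,X_j\}-\min\{1,X_{j+1}\}$. Then $0\le\mu_j\le x_j$ and $\sum_j\mu_j\le1$, so $\sum_j\mu_jr^j\le r[x]$. Monotonicity, concavity and $f(0)=0$ give
$$f(r[x])\ge\sum_j\mu_jg_j=\Phi(x).\qquad\square$$

### 2.3 An example

One additional edge already destroys the optimality of schedules. The example has the shape of Braess's network. A five-edge example for the greedy crashing rule appears in [10].

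**Example 1** Take the vertices $s,a,b$ and the targets $t_1,t_2$. The edges $e_1=(s,a)$, $e_2=(a,b)$ and $e_3=(b,t_2)$ have $w=0$ and $d=1$. Their costs are $C,1,C$, where $C>1$. The edges $(s,b)$ and $(a,t_1)$ have $w=1$ and $d=0$. Then
$$
f(r)=\min\{r(e_1)+r(e_2)+r(e_3),\ 1+r(e_1),\ 1+r(e_3)\},
$$
and $g(1)=1$, $g(2C)=2$. If a schedule has $r_1(e_2)=\eta$, then
$$
f(r_1)\le\eta+\frac{1-\eta}{C},\qquad f(r_{2C})\le1+\frac{2C-\eta}{2C}.
$$
For $C=3/2$, its ratio is at most $\min\{(2+\eta)/3,\ 1-\eta/6\}\le8/9$. The minimum cost cut rule begins by upgrading $e_2$ fully, so it has $\eta=1$. Its ratio is at most $1-1/(4C)$, which tends to $3/4$ as $C\to1$.

## 3 Hard instances of the problem $(\mathbf{IMSPI}_1)$

In this section, we first construct a planar digraph in which no scheme does better than the function $\Phi$. Then we deduce that planar digraphs are the hardest concave instances. Finally, we choose a profile that gives the bound $\sqrt3/2$.

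### 3.1 A planar digraph for each profile

Fix a profile in which all $g_j$ are integers. Consider the cylinder $[0,1]\times(\mathbb R/\mathbb Z)$ with coordinates $(\xi,\varphi)$. For $j=0,\dots,h$, draw the **wall**
$$
W_j=\{(\xi,\ g_j\xi \bmod 1):0\le\xi\le1\}.
$$
It runs from $(0,0)$ to $(1,0)$ and winds $g_j$ times around the cylinder.

Two different walls meet in finitely many points, all rational. These points cut the walls into open **segments**. The **width** $\omega(a)$ of a segment $a$ is the length of its projection to the $\xi$-axis. Thus
$$
\sum_{a\subset W_j}\omega(a)=1,\qquad j=0,\dots,h. \tag{3}
$$
A segment is crossed **upward** when we pass to its side of larger $\varphi$, and **downward** otherwise.

The vertices of the digraph $D$ are the faces into which the walls divide the cylinder. The root $s$ is the face containing $\{0\}\times(0,1)$. The only target $t$ is the face containing $\{1\}\times(0,1)$. Each edge joins the two faces beside a segment $a$, as specified in Table 2.

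**Table 2** The edges of $D$

| Segment | Direction | $w$ | $d$ | $c$ |
|---|---|---|---|---|
| $a\subset W_j$, $j\ge1$ | Downward, denoted by $e_a$ | $0$ | $1$ | $B_j\,\omega(a)$ |
| $a\subset W_j$, $j\ge1$ | Upward | $0$ | $0$ | $1$ |
| $a\subset W_0$ | Upward | $1$ | $0$ | $1$ |

The cylinder embeds in the plane as an annulus. The underlying graph of $D$ is the dual of the drawing, with some edges doubled, so $D$ is planar. Each wall has at most $hg_h$ segments, so $D$ has $O(h^2g_h)$ edges.

For a scheme $r$, define $x(r)\in\mathbb R^h_+$ by
$$
x_j(r)=\sum_{a\subset W_j}\omega(a)\,r(e_a),\qquad j=1,\dots,h.
$$
This map is nondecreasing, and
$$
c\cdot r=\sum_jB_j\,x_j(r). \tag{4}
$$

**Lemma 5** *The following statements hold in $D$.*

*(1) For each $j\ge1$, there is a scheme of cost $B_j$ under which the distance is at least $g_j$.*

*(2) Every scheme $r$ satisfies $R(r)\le\Phi(x(r))$. In particular, $R(0)=0$ and $f=R$.*

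*Proof* (1) Let $r^j(e_a)=1$ for $a\subset W_j$, and let $r^j$ be zero elsewhere. Its cost is $B_j$ by (3). Define
$$
p_j(\xi,\varphi)=\lfloor g_j\xi-\varphi\rfloor-\lfloor-\varphi\rfloor .
$$
This function has period $1$ in $\varphi$ and is constant on each face. We have $p_j(s)=0$ and, as $g_j$ is an integer, $p_j(t)=g_j$.

The function $p_j$ increases by $1$ along a downward edge of $W_j$ and along an upward edge of $W_0$. These edges have length $1$ under $w+r^j$. It decreases along an upward edge of $W_j$, and it is unchanged along all other edges. Hence every path from $s$ to $t$ has length at least $g_j$.

(2) Fix $i\in\{0,\dots,h\}$. Choose $\varphi_0$ uniformly in $(0,1)$ and follow the curve
$$
\xi\longmapsto(\xi,\ \varphi_0+g_i\xi \bmod 1),\qquad 0\le\xi\le1 .
$$
It starts in $s$, ends in $t$ and does not meet $W_i$. With probability one, it avoids all intersection points of walls. Along the curve,
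$$g_j\xi-\varphi\equiv(g_j-g_i)\xi-\varphi_0\pmod 1.$$
Hence it crosses $W_j$ only downward if $j>i$, and only upward if $j<i$. The faces that it visits therefore form a directed walk in $D$.

The walk crosses $W_0$ exactly $g_i$ times, which contributes $g_i$ to its length. Its other upward edges contribute nothing.

Let $a\subset W_j$, $j>i$, lie over the interval $(\xi_1,\xi_2)$. The number of traversals of $e_a$ is the number of integers in
$$
\big((g_j-g_i)\xi_1-\varphi_0,\ (g_j-g_i)\xi_2-\varphi_0\big).
$$
Its expectation is the length $(g_j-g_i)\omega(a)$ of this interval. Thus the expected length of the walk under $w+r$ is
$$
g_i+\sum_{j>i}(g_j-g_i)\,x_j(r).
$$
The distance $R(r)$ is at most this value for every $i$. The statement follows from Lemma 3. □

**Lemma 6** *There is a planar digraph $D'$ with one target, unit costs, $w,d\in\{0,1\}^E$ and $R(0)=0$ such that $\alpha(D')=\alpha(D)$.*

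*Proof* Multiplying all costs by a constant only rescales the budgets, so we may assume that they are integers. Replace each edge $e$ of $D$ by $c(e)$ parallel copies of cost $1$. This preserves planarity.

A scheme for $D$ can be copied to $D'$ with the same cost and distance. Conversely, a scheme for $D'$ gives one for $D$ by taking the minimum over the copies of each edge. This keeps the distance and does not increase the cost. Both maps are nondecreasing, so they preserve $g$ and map schedules to schedules of the same ratio. □

### 3.2 Planar digraphs are the hardest instances

**Theorem 7** *For every concave instance $I$, there is a planar digraph $D'$ with one target and unit costs such that $\alpha(D')\le\alpha(I)$. Consequently, the infimum of $\alpha(D')$ over these digraphs equals $\alpha^*$.*

*Proof* Scale $f$ so that the profile of $I$ has integer values $g_j$, and construct $D$ for this profile. Take a schedule $(r_M)$ for $D$ with ratio $\alpha$, and put $x^j=x(r_{B_j})$. By (4) and Lemma 5,
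$$
x^1\le\dots\le x^h,\qquad \sum_kB_kx^j_k\le B_j,\qquad \Phi(x^j)\ge\alpha g_j .
$$
Apply Lemma 4 in $I$, using optimal schemes for the budgets $B_1,\dots,B_h$. We obtain nondecreasing schemes $r[x^j]$ of cost at most $B_j$ and gain at least $\alpha g_j$.

Use the zero scheme at budget $0$, interpolate linearly between consecutive budgets, and keep the last scheme after $B_h$. The optimal gain of $I$ is linear on each $[B_{j-1},B_j]$ and constant after $B_h$. By concavity of $f$, the resulting schedule has ratio at least $\alpha$. Hence $\alpha(I)\ge\alpha(D)$, and Lemma 6 completes the proof. □

The digraph in Theorem 7 may be exponentially larger than the description of $I$. The theorem compares ratios and is not a polynomial reduction.

### 3.3 The bound $\sqrt3/2$

**Theorem 8** *For every $\varepsilon>0$, there is a planar digraph with one target, unit costs, $w,d\in\{0,1\}^E$ and $R(0)=0$ on which every schedule has ratio at most $\sqrt3/2+\varepsilon$. In particular, $\alpha^*\le\sqrt3/2$.*

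*Proof* Let $\gamma>1$ be rational with denominator $q$, let $\rho=\gamma+2$, and let $h\ge2$. Construct $D$ for the profile
$$
B_j=\rho^j,\qquad g_j=q^h\gamma^j,\qquad j=1,\dots,h .
$$
Suppose that a schedule has ratio $\alpha$. Put $x^i=x(r_{B_i})$ and $x^0=0$. The vectors $x^i$ are nondecreasing in $i$. By (4), their costs satisfy
$$M_i:=\sum_j\rho^jx^i_j\le\rho^i.$$

For $i=2,\dots,h$, Lemma 5 and the expression with index $i-1$ in (2) give
$$
\alpha g_i\le g_{i-1}+\sum_{j\ge i}(g_j-g_{i-1})x^i_j .
$$
Divide by $g_i$ and write $a_k=1+\gamma+\dots+\gamma^k$. Then
$$
\alpha-\frac1\gamma\le\Big(1-\frac1\gamma\Big)\sum_{j\ge i}a_{j-i}\,x^i_j. \tag{5}
$$
The binomial theorem gives $a_k\le(\gamma+1)^k$, and then
$$
a_0+\dots+a_k\le\sum_{l=0}^k(\gamma+1)^l\le(\gamma+2)^k=\rho^k. \tag{6}
$$

Now we use that upgrades are never taken back. Write $x^i_j=\sum_{l\le i}\delta^l_j$, where $\delta^l_j=x^l_j-x^{l-1}_j\ge0$. By (6),
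$$
\begin{aligned}
\sum_{i=2}^h\sum_{j\ge i}a_{j-i}x^i_j
&\le\sum_{l=1}^h\sum_{j\ge l}\delta^l_j\sum_{i=l}^ja_{j-i}
\ \le\ \sum_{l=1}^h\rho^{-l}\sum_{j=1}^h\rho^j\delta^l_j\\
&=\sum_{l=1}^h\rho^{-l}(M_l-M_{l-1})\\
&=\sum_{l=1}^{h-1}\Big(1-\frac1\rho\Big)\rho^{-l}M_l+\rho^{-h}M_h
\ \le\ (h-1)\Big(1-\frac1\rho\Big)+1 .
\end{aligned}
$$
Summing (5) over $i=2,\dots,h$ and dividing by $h-1$, we obtain
$$
\alpha\le\frac1\gamma+\Big(1-\frac1\gamma\Big)\Big(1-\frac1\rho\Big)+\frac1{h-1}
=1-\frac{\gamma-1}{\gamma(\gamma+2)}+\frac1{h-1}.
$$
At $\gamma=1+\sqrt3$,
$$
\frac{\gamma-1}{\gamma(\gamma+2)}=\frac1{(1+\sqrt3)^2}=1-\frac{\sqrt3}2 .
$$
Choose a rational $\gamma$ close to $1+\sqrt3$ and a large $h$, and apply Lemma 6. □

As $R(0)=0$ in these digraphs, Theorem 8 bounds the ratio of the lengths themselves as well as the ratio of the gains.

## 4 Solve the problem $(\mathbf{IMSPI}_1)$ with ratio $0.82$

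In this section, we first give an explicit schedule for every concave instance. Then we show that a nearly best schedule for a digraph can be computed in polynomial time.

### 4.1 A schedule based on the slopes of the optimal gain

Let $(B_j,g_j)$ be the profile of the instance, and let $\sigma_j=\Delta g_j/\Delta B_j$. Then $\sigma_1>\dots>\sigma_h>0$. The main idea is to buy the optimal schemes in increasing order of budget. The amount bought of the $j$th scheme is proportional to $\ln(\sigma_j/\sigma_{j+1})$, so a sharper breakpoint receives more.

---

**Algorithm 1** A schedule for a concave instance

**Require:** The profile of the instance, and an optimal scheme $r^j$ for each budget $B_j$.

**Ensure:** A schedule $(r_M)$.

1. Let $\kappa:=15/13$.
2. For $0<\lambda\le\sigma_1$, let $X_k(\lambda):=\kappa\max\{0,\ln(\sigma_k/\lambda)\}$ for $k=1,\dots,h$, and $X_{h+1}(\lambda):=0$.
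3. Let $x_k(\lambda):=X_k(\lambda)-X_{k+1}(\lambda)$.
4. For a budget $M$, determine $\lambda$ from $\sum_k\Delta B_kX_k(\lambda)=M$.
5. Output $r_M:=\min\{d,\sum_jx_j(\lambda)r^j\}$.

---

The analysis rests on an inequality in one variable. Write $y^+=\max\{y,0\}$.

**Lemma 9** *For $z>0$ and $X=\kappa\,(\ln(1/z))^+$,*
$$
\min\{1,X\}-zX\ge(0.82-z)^+ .
$$

*Proof* Both sides vanish for $z\ge1$. Let $z<1$. The left side is the minimum of $(1-z)X$ and $1-zX$. These are nonnegative, because $zX\le\kappa/e<1$. It remains to show that both are at least $0.82-z$.

For the first, use $\ln(1/z)\ge2(1-z)/(1+z)$ and put $v=1+z$. Then
$$
\begin{aligned}
z+(1-z)X&\ge(1+2\kappa)v+\frac{8\kappa}{v}-1-8\kappa\\
&\ge2\sqrt{8\kappa(1+2\kappa)}-1-8\kappa=\frac{2\sqrt{5160}-133}{13}>0.82,
\end{aligned}
$$
since $71.83^2<5160$.

For the second, the function $z(\kappa\ln(1/z)-1)$ has its maximum at $z=e^{-1-1/\kappa}$. Hence
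$$zX-z\le\kappa e^{-1-1/\kappa}=\tfrac{15}{13}e^{-28/15}<0.18.\qquad\square$$

**Theorem 10** *For every concave instance, Algorithm 1 gives a schedule with ratio at least $0.82$.*

*Proof* As $\lambda$ decreases from $\sigma_1$ to $0$, the sum in Line 4 increases continuously and strictly from $0$ to $\infty$. So $\lambda$ is well defined and decreases with $M$.

Put $\sigma_{h+1}=0$ and $\ln0=-\infty$. Then $x_k(\lambda)$ is $\kappa$ times the length of $[\ln\sigma_{k+1},\ln\sigma_k]\cap[\ln\lambda,\infty)$. It is therefore nonnegative and nondecreasing in $M$. Moreover,
$$\sum_jB_jx_j(\lambda)=\sum_k\Delta B_kX_k(\lambda)=M.$$
By Lemma 4, $(r_M)$ is a schedule and $f(r_M)\ge\Phi(x(\lambda))$.

Fix $M$ and put $z_k=\lambda/\sigma_k$, so that $\lambda\Delta B_k=z_k\Delta g_k$. By (1) and Lemma 9,
$$
\begin{aligned}
f(r_M)-\lambda M&\ge\sum_k\Delta g_k\big(\min\{1,X_k(\lambda)\}-z_kX_k(\lambda)\big)\\
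&\ge\sum_k\Delta g_k(0.82-z_k)^+ .
\end{aligned}\tag{7}
$$
Let $\eta_k\in[0,1]$ be the fraction of $[B_{k-1},B_k]$ that lies below $M$. Then $g(M)=\sum_k\eta_k\Delta g_k$ and $M\ge\sum_k\eta_k\Delta B_k$. Hence
$$
0.82\,g(M)-\lambda M\le\sum_k\eta_k\Delta g_k(0.82-z_k)\le\sum_k\Delta g_k(0.82-z_k)^+ . \tag{8}
$$
Comparing (7) and (8), we obtain $f(r_M)\ge0.82\,g(M)$. □

Since $R(0)\ge0$, on a digraph this schedule also attains at least $0.82$ times the optimal length. Theorems 7, 8 and 10 give the following conclusion.

**Corollary 11** *The worst-case ratio of the best schedule is the same number $\alpha^*$ for planar digraphs under unit $l_1$ norm, for all digraphs under weighted $l_1$ norm, and for all concave instances. It satisfies*
$$
0.82\le\alpha^*\le\frac{\sqrt3}{2}.
$$

### 4.2 Computing a nearly best schedule

Algorithm 1 uses every breakpoint of $g$, and we do not claim that it runs in polynomial time. The full profile can be avoided at a small loss.

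**Theorem 12** *Given a digraph instance $I$ and a positive integer $N$, a schedule with ratio at least $\alpha(I)/(1+1/N)$ can be computed in time polynomial in the input size and $N$.*

*Proof* The condition $f(r)\ge y$ holds if and only if there are labels $\pi$ with $\pi(s)=0$, $\pi(t)\ge R(0)+y$ for $t\in Y$, and $\pi(v)-\pi(u)\le w(e)+r(e)$ for every edge $e=(u,v)$. Thus $g$ is the value function of a linear program of polynomial size. Its breakpoints have polynomial encoding length [11, Chapter 10]. Hence we can choose a rational $b_1>0$ of polynomial encoding length such that $g$ is linear on $[0,b_1]$.

Let $b_j=b_1(1+1/N)^{j-1}$, and stop at the first $b_m\ge c\cdot d$. Compute all $g(b_j)$ and solve the linear program
$$
\max\{\alpha:\ 0\le r^1\le\dots\le r^m\le d,\ \ c\cdot r^j\le b_j,\ \ f(r^j)\ge\alpha g(b_j)\ \ (j=1,\dots,m)\}.
$$
Its optimal value $\alpha$ is at least $\alpha(I)$.

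Use the scheme $(M/b_1)r^1$ for $M<b_1$, the scheme $r^j$ for $b_j\le M<b_{j+1}$, and $r^m$ for $M\ge b_m$. The first and last ranges have ratio at least $\alpha$. In the other ranges, concavity gives $g(M)\le(1+1/N)g(b_j)$, which proves the claim. □

## 5 Conclusion and further research

In this paper, we studied how far the upgrade-only approach to shortest path interdiction extends beyond rooted trees. Its optimality is lost after one edge is added. On planar digraphs, no such algorithm can guarantee more than $\sqrt3/2$ of the optimum, even with unit costs. On every digraph, a suitable schedule guarantees $0.82$, which the minimum cost cut rule does not. These limits concern schedules only. For one known budget, the problem remains a linear program.

We have not determined $\alpha^*$. By Theorem 7, any better bound for concave instances transfers to planar digraphs, so the question can be studied through the function (1) alone. For series parallel digraphs with several targets, our results leave the ratio between $0.82$ and $8/9$. The planar construction uses directed cycles, and the best ratio on undirected planar graphs is also open.
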